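# Stream Influence Maximization Beyond One Half: Ratio 1/2 + β Costs $N^{\Theta(\beta^{3/2})}$ Evaluations per Action

Claude

*Autonomous unpublished manuscript*

## Abstract

Stream Influence Maximization (SIM) asks for $k$ users who jointly have the largest influence over the last $N$ actions of a social stream, where influence is measured by a monotone submodular function. Wang, Fan, Li and Tan introduced the problem and gave a $(1/4-\beta)$-approximation with polylogarithmically many function evaluations per action. Later work on dynamic submodular maximization raises the ratio to $1/2-\beta$. We determine the cost of exceeding $1/2$. Our deterministic Anchored Checkpoints framework maintains a $(1/2+\beta)$-approximation with $N^{O(\beta^{3/2})}$ amortized evaluations per action, for every small constant $\beta$ and every $k$. No algorithm for general insertions and deletions can attain this exponent. We also prove that every randomized algorithm for SIM needs $N^{\Omega(\beta^{3/2})}$ evaluations per action. Hence the exponent is optimal up to a constant factor, and $1/2$ is the approximation threshold for $N^{o(1)}$ evaluations.

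## 1 Introduction

Influence maximization selects a few users of a social network from whom information spreads widely [11]. Because influence changes quickly, Wang, Fan, Li and Tan [18] proposed to measure it on a sliding window of $N$ actions. They called the resulting continuous query *Stream Influence Maximization* (SIM). Their main theorem turns an $\alpha$-approximation for append-only streams into an $\alpha(1-\beta)/2$-approximation for SIM. With SieveStreaming [1], this gives ratio $1/4-\beta$ using $O(d\log N\log k/\beta^2)$ evaluations per action. Here $d$ bounds the number of users credited for one action.

The best ratio since obtained at polylogarithmic cost is $1/2-\beta$. A window slide changes $O(d)$ influence sets, so it can be simulated by $O(d)$ insertions and deletions, and the algorithms of [2, 12] apply. Going further in this way is expensive. Chen and Peng [6] showed that ratio $1/2+\beta$ under general insertions and deletions requires $N^{\tilde\Omega(\beta)}$ evaluations per update.

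SIM has more structure than that model. If the window is cut at a fixed time, each influence set becomes the union of an old part that only shrinks and a new part that only grows. We show how much this structure is worth. Our contributions are the following.

- We describe *Layered Checkpoints* (LC), an adaptation of known rebuilding schemes [4, 16]. It removes the factor $(1-\beta)/2$ from the theorem of [18] and serves as our base structure. (Section 4)
- We propose *Anchored Checkpoints* (AC). For every sufficiently small $\beta$, AC deterministically maintains a $(1/2+\beta)$-approximation with
$$2^{\mathrm{poly}(1/\beta)}\cdot d\log(2\Delta)\cdot N^{O(\beta^{3/2})}$$
amortized evaluations per action. Here $\Delta$ is the range of the optimal value, and $\Delta\le N$ for the cardinality function. (Section 5)
- We prove a matching lower bound of $N^{\Omega(\beta^{3/2})}$. It holds for randomized algorithms, for $d=2$, and for constant $k$ and $\Delta$. (Section 6)

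## 2 Related Work

The closest work falls into three areas.

### 2.1 Influence Maximization on Changing Networks

Zhao et al. [19] extended the checkpoint approach of [18] to interactions with arbitrary lifetimes, with ratios up to $1/2-\beta$. Peng [15] obtained ratio $1-1/e-\beta$ for stochastic diffusion on networks that only grow, and proved conditional hardness when deletions are allowed.

### 2.2 Submodular Maximization on Sliding Windows

For a window of immutable elements, Chen, Nguyen and Zhang [5] obtained ratio $1/4-\beta$, and Epasto et al. [7] obtained $1/3-\beta$, both in small space. Epasto et al. also reach $1/2-\beta$ with more memory, by a backward threshold pass followed by a forward pass. Our anchor (Section 5.1) uses these two passes. In SIM, however, a single user has actions on both sides of the cut. We therefore use the passes to bound marginal values, and build the solution separately.

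### 2.3 Dynamic Submodular Maximization

**Algorithms.** Ratio $1/2-\beta$ under insertions and deletions is due to Lattanzi et al. [12], Monemizadeh [13] and Banihashem et al. [2]. Chan [4] and Peng and Rubinstein [16] reduce deletions known in advance to insertions.

Feldman et al. [8] gave an efficient two-player protocol with ratio $0.514$. On a two-level rebuilding scheme, such a protocol beats $1/2$ with about $\sqrt N\,\mathrm{poly}(k)$ evaluations per update. We treat arbitrarily small exponents. For the different problem of unconstrained non-monotone maximization, Hajiaghayi [10] beats $1/4$ with any fixed positive exponent. Our checkpoints optimize an auxiliary potential, following the non-oblivious local search of Filmus and Ward [9].

**Lower bounds.** The bound of Chen and Peng [6] builds on [8]. It does not transfer to SIM, as our algorithm shows. We borrow from it a tree with hidden matchings and the truncation of large queries. From Nemhauser and Wolsey [14] we borrow the hiding of a good subset. The new ingredient is a distribution over instances in which neither the old part nor the new part of an influence set helps on its own.

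## 3 Problem Statement

Let $U$ be the set of users. The action at time $s\ge1$ is performed by a user $v_s$. It *credits* the users whose actions triggered it, directly or indirectly, and possibly $v_s$ as well. At most $d$ users are credited. For a set $J$ of times, let
$$I_J(u)=\{v_s: s\in J,\ \text{action } s \text{ credits } u\}.$$
The window $W_t$ consists of the positive times in $(t-N,t]$. We write $I_t(u)=I_{W_t}(u)$ and $I_t(S)=\bigcup_{u\in S}I_t(u)$. The influence function $f:2^U\to\mathbb R_{\ge0}$ is monotone and submodular, with $f(\emptyset)=0$.

**Definition 1** ([18]). An $\alpha$-approximation for SIM outputs, after each action $t$, a set $S_t$ of at most $k$ users with
$$f(I_t(S_t))\ge\alpha\,\mathsf{OPT}_t,\qquad \mathsf{OPT}_t=\max_{|S|\le k}f(I_t(S)).$$

We assume $\mathsf{OPT}_t\in\{0\}\cup[1,\Delta]$ for a known $\Delta$. The *cost* of an algorithm is its number of evaluations of $f$, amortized over the actions seen so far. Other computation is not counted, and the window may be stored.

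An *item* is a pair $(u,X)$ with an owner $u$ and a set $X\subseteq U$. It is *valid* at time $t$ if $X\subseteq I_t(u)$. The value of a set of items is $f$ of the union of their sets. This is again monotone and submodular, and we also denote it by $f$. The owners of a set of valid items have at least its value, so it suffices to output at most $k$ valid items. We write $f(T\mid S)=f(S\cup T)-f(S)$.

| Symbol | Meaning |
|---|---|
| $N,\ k,\ d,\ \Delta$ | window size, budget, credits per action, value range |
| $I_t(u)$ | influence set of $u$ at time $t$ |
| $\mathcal P_1,\dots,\mathcal P_p$ | current pools of items (Section 4) |
| $H$ | current anchor (Section 5.1) |
| $\mu_i,\ F$ | distributions on batches, and their expected value (Section 5.2) |

## 4 Layered Checkpoints

We arrange the items in $p$ levels, so that large levels change rarely. Let $M=\lceil N^{1/p}\rceil$. The level-$0$ phases, called *epochs*, are the intervals $(t_0,t_0+N]$ with $t_0$ a multiple of $N$. For $l=1,\dots,p$, cut each level-$(l-1)$ phase into at most $M$ level-$l$ phases of length at most $M^{p-l}$.

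For $l\ge1$, the *core* of a level-$l$ phase $[t_1,t_2]$ is $W_{t_1}\cap W_{t_2}$. The core of an epoch is defined to be empty. The cores of the phases containing time $t$ satisfy
$$\emptyset=C_0\subseteq C_1\subseteq\dots\subseteq C_p=W_t.$$
The *pool* $\mathcal P_l$ contains the item $(u,I_{C_l}(u))$ for each user $u$ credited in $C_l\setminus C_{l-1}$. It is known when its phase starts and is fixed during that phase.

**Lemma 1.** At time $t$, all items in the current pools are valid, and every nonempty $I_t(u)$ occurs in them with owner $u$. The current pools have total size at most $d\min(t,N)$. At most $pt$ pools have been created so far, of total size at most $2pMdt$.

*Proof.* Validity follows from $C_l\subseteq W_t$. If $l$ is the last level for which $u$ is credited in $C_l\setminus C_{l-1}$, then $I_{C_l}(u)=I_t(u)$. These differences partition $W_t$, which bounds the current size. If $s\in C_l\setminus C_{l-1}$, then $s$ or $s+N$ lies in the level-$(l-1)$ phase. So each action contributes to at most $2M$ pools per level. ∎

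LC runs an append-only algorithm on $\mathcal P_1,\dots,\mathcal P_p$ in this order and saves its state after each pool. When a pool is replaced, LC resumes from the preceding saved state. Lemma 1 with $p=\lceil\log_2N\rceil$ gives the following.

**Theorem 1.** Suppose an append-only algorithm maintains an $\alpha$-approximation with at most $q$ evaluations per element. Then LC maintains an $\alpha$-approximation for SIM at cost $O(dq\log N)$.

SieveStreaming [1] has $\alpha=1/2-\beta$ and $q=O(\log k/\beta)$. So LC attains ratio $1/2-\beta$ at cost $O(d\log N\log k/\beta)$.

## 5 Anchored Checkpoints

AC first selects a small, rarely changing set of items, called the anchor. If the anchor is valuable, a threshold rule already beats $1/2$. Otherwise no item adds much more than $\mathsf{OPT}_t/k$ to it. In that case we divide the $\Theta(n^3)$ levels into $n$ blocks and gain $\Omega(n^{-3})$ per block on average.

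Throughout this section $n$ is a sufficiently large integer, and constants in $O(\cdot)$ are absolute. Set
$$\delta=\frac1{100n},\quad m=300n^2,\quad P=nm,\quad p=\frac P2,\quad \epsilon=P^{-3},\quad b=\lceil\epsilon k\rceil,\quad \kappa=\frac kb .$$
Note that $\kappa\le1/\epsilon$, and that $1/\kappa\le2\epsilon$ if $b>1$.

AC runs one copy for each power $\Gamma\in[1,\Delta]$ of $1+\epsilon$ and returns the best solution found. We describe one copy, with $f$ rescaled so that $\Gamma=1$.

### 5.1 The Anchor

Let $\tau=(1+\delta)/(2k)$. A *run* starts from a set of items and accepts each offered item whose marginal value is at least $\tau$. It *commits* its initial set. It commits its current set again whenever the value has grown by more than $\epsilon/2$ since the last commit. It halts at the first commit of value at least $\delta$.

In the epoch $(t_0,t_0+N]$ we use two runs.

- The *backward run* is executed once, starting from $\emptyset$. It scans $s\in W_{t_0}$ in decreasing order and offers $(u,I_{[s,t_0]}(u))$ for each $u$ credited by $s$. Let $H_t^-$ be its last commit before it reaches a time $s\le t-N$.
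- The *forward run* starts from $H_t^-$. It scans $s=t_0+1,\dots,t$ and offers $(u,I_{(t_0,s]}(u))$ for each $u$ credited by $s$. It is redone whenever $H_t^-$ changes.

The *anchor* $H$ is the last commit of the forward run. Put $v=f(H)$, $y=|H|/k$ and $g(\cdot)=f(\cdot\mid H)$. The anchor is *heavy* if $v\ge\delta$ and *light* otherwise.

**Lemma 2.** The anchor is valid, $y\le1$, and $y\le 2v/(1+\delta)$. It changes $O(\epsilon^{-2})$ times per epoch and is maintained at cost $O(d/\epsilon)$. If it is light, every set $T$ of valid items satisfies
$$g(T)\le(1+\delta)|T|/k+\epsilon. \tag{1}$$

*Proof.* The anchor uses only actions in $W_t$. Each of its items added at least $\tau$, so $|H|\le v/\tau$. Before its last item was added, its value was below $\delta+\epsilon/2<k\tau$, so $|H|\le k$. Each run has at most $1/\epsilon$ commits. This bounds the number of changes and the cost.

Suppose $H$ is light, and let $Q$ be the set held by the backward run after scanning $(t-N,t_0]$. The run has not halted, so each old part $I_{(t-N,t_0]}(u)$ has marginal value below $\tau$ with respect to $Q$. Also $f(Q\mid H_t^-)\le\epsilon/2$. Hence the old parts of the owners of $T$ add at most $\epsilon/2+\tau|T|$ to $H_t^-$, and so also to $H\supseteq H_t^-$. The forward run gives the same bound for the new parts $I_{(t_0,t]}(u)$. Adding the two bounds proves (1). ∎

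### 5.2 The AC Framework

**Heavy anchor.** AC starts from $H$ and scans the pools in order. While it has fewer than $k$ items, it accepts each item of marginal value at least $(1/2-\delta^2/4)/k$.

**Light anchor.** A *batch* is a set of at most $b$ items from one pool. By (1), every batch has $g(T)\le3/\kappa$.

A *profile* consists of positive integers $n_1,\dots,n_p$ with sum $P$, and *lengths* $\ell_1,\dots,\ell_P\in\epsilon\mathbb Z\cap[0,3/P]$ with sum $1$. It divides the computation into $P$ *stages*. The first $n_1$ stages use pool $\mathcal P_1$, the next $n_2$ use $\mathcal P_2$, and so on. Let $l(i)$ be the level of stage $i$. The lengths guess how the optimal solution is spread over the stages. AC tries every profile.

Stage $i$ stores a probability distribution $\mu_i$ on batches of $\mathcal P_{l(i)}$. For $x\in\mathbb R_{\ge0}^P$, draw $\mathrm{Poisson}(\kappa x_i)$ samples from each $\mu_i$, all independently, and let $R(x)$ be their union. Write $|x|=\sum_i x_i$, and let $x_{\le i}$ be $x$ with the coordinates after $i$ set to zero. Define
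$$F(x)=\mathbb E\,g(R(x)),\qquad G_i(x)=(\partial_iF)(x_{\le i}).$$
The function $F$ is smooth, and
$$\partial_iF(x)=\kappa\,\mathbb E_{T\sim\mu_i}\,\mathbb E\,g(T\mid R(x))\in[0,3]. \tag{2}$$
By submodularity, (2) is nonincreasing in each coordinate. So $F$ is concave along nonnegative directions.

Stage $i$ uses a measure $\omega_i$ on $[0,1]^P$ of mass at most $1$, defined in (11) below. It depends only on $n$, the lengths and $y$. Given $\mu_1,\dots,\mu_{i-1}$ and a candidate $\mu_i$, let
$$h_i(T)=\int\mathbb E\,g\big(T\mid R(x_{\le i})\big)\,d\omega_i(x).$$
This function is monotone and submodular, and $0\le h_i\le g$.

> **Algorithm 1: Computing stage $i$**
> 1. Let $\mu_i$ be the point mass on the empty batch.
> 2. For each $\vartheta\in\{\epsilon/k,2\epsilon/k,\dots,4/k\}$, scan $\mathcal P_{l(i)}$ and collect up to $b$ items, each of marginal $h_i$-value at least $\vartheta$. Let $T$ be the resulting batch with the largest $h_i$-value.
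> 3. If $\kappa h_i(T)\le\int G_i\,d\omega_i+\epsilon$, stop.
> 4. Set $\mu_i\leftarrow(1-\epsilon^3)\mu_i+\epsilon^3\mathbf 1_T$ and return to step 2.

To answer the query, AC takes the best union of $H$ with at most $\lfloor(k-|H|)/b\rfloor$ batches from the supports of $\mu_1,\dots,\mu_P$.

**Maintenance.** For both kinds of anchor, AC saves its state after each level. When a pool is replaced, it recomputes that level and the later ones. When the anchor changes, it recomputes all levels.

**Lemma 3.** Algorithm 1 stops after $O(\epsilon^{-4})$ iterations. At that point, every $O\subseteq\mathcal P_{l(i)}$ with $|O|\le k$ satisfies
$$h_i(O)\le\frac{|O|}k\int G_i\,d\omega_i+8\epsilon .$$

*Proof.* Consider the potential
$$\Psi(\mu_i)=\int\frac{F(x_{\le i})-F(x_{\le i-1})}{x_i}\,d\omega_i(x)\in[0,3],$$
where the integrand is $G_i(x)$ if $x_i=0$. Its derivative with respect to $\mu_i(T)$ is $\kappa h_i(T)$. By (2), the $\mu_i$-average of these derivatives is $\int G_i\,d\omega_i$. Its second partial derivatives have absolute value at most $3\kappa\le3/\epsilon$. Step 4 therefore raises $\Psi$ by at least $\epsilon^4-6\epsilon^5\ge\epsilon^4/2$. This bounds the number of iterations.

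In the last iteration, let $\vartheta$ be the least threshold with $b\vartheta>h_i(T)$. It exists because $h_i(T)\le3b/k$. Its scan returns a batch $T'$ with fewer than $b$ items, so
$$h_i(O)\le h_i(T')+|O|\vartheta\le h_i(T')+\frac{|O|}k\,\kappa h_i(T)+\epsilon .$$
If $b=1$, then $T'=\emptyset$. Otherwise $h_i(T')\le3/\kappa\le6\epsilon$. The stopping condition finishes the proof. ∎

### 5.3 Random Allocations

Fix a light anchor and a profile. Everything in this subsection holds for *arbitrary* distributions $\mu_i$ on batches. We derive one linear inequality, whose coefficients will define the measures $\omega_i$.

Group the stages into $n$ consecutive *blocks* of $m$ stages, and let $s_j=\sum_{i\le jm}\ell_i$. In each block, independently, draw $(Z_i)$ uniformly from the simplex $\{z\ge0:\sum z_i=1\}$. For a vector of scales $r\in(0,1.2]^n$, define the random allocation
$$X^r_i=r_j\,m\,\ell_iZ_i\qquad(i\text{ in block }j).$$
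Then $\mathbb EX^r_i=r_j\ell_i$, $X^r\in[0,1]^P$ and $|X^r|\le4$. With $\Phi_0=0$, put
$$\Phi_j(r)=\mathbb E\,F(X^r_{\le jm}),\qquad \phi_j=\Phi_j-\Phi_{j-1},\qquad L_j(r)=\sum_{i\text{ in block }j}\ell_i\,\mathbb E\,G_i(X^r).$$
Thus $\phi_j$ is the value gained in block $j$. The quantity $L_j$ will bound the value of the optimal items missed there.

The function $\phi_j$ is concave in $r_j$ and tends to $0$ as $r_j\to0$. Hence
$$K_j:=\phi_j-r_j\,\partial\phi_j/\partial r_j\ \ge\ 0 .$$
Write $\lambda(c)=c/(1+c)$.

**Lemma 4.** $\displaystyle \phi_j+L_j=\frac{\phi_j}{\lambda(r_j)}-\frac{K_j}{m\,r_j}$.

*Proof.* Condition on the earlier blocks, and number the stages of block $j$ as $1,\dots,m$. Let $\psi_i(z)$ be the value of $F$ when the first $i$ of these stages receive $m\ell_1z_1,\dots,m\ell_iz_i$ and all later stages receive $0$.

The difference $\psi_i-\psi_{i-1}$ vanishes at $z_i=0$, and its $z_i$-derivative is $\partial_i\psi_i=m\ell_iG_i$. Integrate this derivative over $\{z\ge0:\sum z\le c\}$ in two ways: by slices $\sum z=s$, and along the coordinate $z_i$. This gives
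$$\int_0^c s^{m-1}\,\mathbb E\,\partial_i\psi_i(sZ)\,ds=c^{m-1}\,\mathbb E\,(\psi_i-\psi_{i-1})(cZ).$$
Sum over $i$, average over the earlier blocks, and differentiate at $c=r_j$. We obtain $mL_j=\partial\phi_j/\partial r_j+(m-1)\phi_j/r_j$, which rearranges to the claim. ∎

Let $A=1-v$ and $A_j=A-(1+\delta)(1-s_j)$. Since $v<\delta$, we have $A\ge0.99$ and $A_j\ge As_j-2\delta$. Also $A_n=A$. Define the *slacks*
$$\sigma_j(r)=\sum_{j'\le j}\big(\phi_{j'}(r)+L_{j'}(r)\big)-A_j .$$

Individual slacks may be negative. However, Algorithm 1 can make one nonnegative combination of them, fixed in advance, almost nonnegative (Lemma 7). We therefore write $a\succeq a'$ if
$$a-a'\ge\sum_{(r,j)} w_{r,j}\,\sigma_j(r)$$
for finitely many weights $w_{r,j}\ge0$ that depend only on $n$, the lengths and the scales in use. The weights do not depend on $g$, $A$ or the $\mu_i$. Such relations can be added, and can be multiplied by nonnegative coefficients of the same kind. Lemma 4 gives
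$$\sum_{j'\le j}\frac{\phi_{j'}(r)}{\lambda(r_{j'})}\ \succeq\ A_j. \tag{3}$$

We use $n+1$ *plans* $e^0,\dots,e^n\in\mathbb R^n$. The plan $e^0$ is the all-ones vector. For $j\ge1$, the plan $e^j$ has entry $1+\delta(1-s_j)$ in blocks $1,\dots,j$ and entry $1-\delta s_j$ in the later blocks. Each plan satisfies $\mathbb E|X^{\rho e^j}|=\rho$. Let
$$\Lambda(\rho)=\frac12\Phi_n(\rho e^0)+\frac1{2n}\sum_{j=1}^n\Phi_n(\rho e^j).$$

The next lemma is the source of the gain. The uniform plan does well unless some prefix of blocks runs ahead of its target. If a prefix does run ahead, the plan that moves budget into it does well.

**Lemma 5.** For $\rho\in[0.9,1.1]$ we have $\Lambda(\rho)\succeq A\lambda(\rho)+\delta^2/2$, with total weight $O(1)$.

*Proof.* Write $\lambda=\lambda(\rho)\in[0.47,0.53]$ and $V=A\lambda$. Functions without an argument are evaluated at $\rho e^0$. Let $D_j=\Phi_j-\lambda A_j$. By (3), $D_j\succeq0$. In particular $\Phi_n\succeq V$.

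*The uniform plan.* Let $r'$ be $\rho e^0$ with its $j$-th entry halved. Inequality (3) for $r'$ reads
$$\frac{\Phi_{j-1}}{\lambda}+\frac{\phi_j(r')}{\lambda(\rho/2)}\ \succeq\ A_j=\frac{\Phi_j-D_j}{\lambda}.$$
So $\phi_j(r')\succeq\frac{1+\rho}{2+\rho}(\phi_j-D_j)$. Concavity in $r_j$ gives
$$K_j\ \ge\ 2\phi_j(r')-\phi_j\ \succeq\ \frac{\rho\,\phi_j-2(1+\rho)D_j}{2+\rho}. \tag{4}$$
Expand $\sigma_n(\rho e^0)$ by Lemma 4 and then apply (4):
$$\Phi_n\ \succeq\ V+\frac{\sum_jK_j}{m(1+\rho)}\ \succeq\ V+\frac{\lambda\Phi_n-2\sum_jD_j}{m(2+\rho)} .$$
We have $\Phi_n\succeq V$, $D_j\succeq0$, and $\lambda V/(2+\rho)\ge0.99\cdot0.47^2/3.1>1/16$. Therefore
$$\Phi_n(\rho e^0)\ \succeq\ V+\frac1{16m}-\frac1m\sum_jD_j. \tag{5}$$

*The shifted plans.* Fix $j\ge1$. Let $s=s_j$, $r_+=\rho(1+\delta(1-s))$ and $r_-=\rho(1-\delta s)$. Put
$$c=1-\frac{\lambda(r_-)}{\lambda(r_+)}=\frac{\delta}{(1+\delta(1-s))(1+r_-)}\in\Big[\frac\delta3,\frac\delta{1.8}\Big].$$
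Apply (3) to all $n$ blocks at $\rho e^j$ and multiply by $\lambda(r_-)$:
$$\Phi_n(\rho e^j)\ \succeq\ A\lambda(r_-)+c\,\Phi_j(\rho e^j). \tag{6}$$
A direct calculation gives $A\lambda(r_-)=V-cVs(1+\delta(1-s))$. Since $F$ is monotone, $\Phi_j(\rho e^j)\ge\Phi_j\ge D_j+Vs-2\delta\lambda$. Substituting into (6),
$$\Phi_n(\rho e^j)\ \succeq\ V+cD_j-c\delta\big(Vs(1-s)+2\lambda\big)\ \succeq\ V+\frac\delta3D_j-\delta^2. \tag{7}$$

Average (5) and (7) as in the definition of $\Lambda$. The terms $D_j$ cancel, because $\delta/(3n)=1/m$. What remains is $V+1/(32m)-\delta^2/2$, and $1/(32m)\ge\delta^2$. The weights used in (5), and in each instance of (7), sum to $O(1)$. ∎

The plans meet the budget only in expectation. Their size fluctuates by $O(n^{-3/2})$, which can exceed the gain $\Theta(n^{-2})$. The next lemma shows that this fluctuation causes no first-order loss. From now on let
$$\rho=1-y\in[0.98,1],\qquad \eta=n^{-0.7},\qquad F^*=\max_{|x|\le\rho}F(x).$$

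**Lemma 6.** $F^*\ge(1-2\eta)\Lambda(\rho)+\eta\,\Lambda((1+\eta)\rho)+\eta\,\Lambda((1-\eta)\rho)-O(n^{-2.3})$.

*Proof.* It suffices to prove the corresponding bound for each plan. Let $X=X^{\rho e^j}$.

We first show that any function of $X$ that is $O(1)$-Lipschitz in the $1$-norm has variance $O(1/P)$. In each block write $Z_i=E_i/\sum_{i'}E_{i'}$ with independent unit exponentials. Replacing $E_i$ by an independent copy $E_i'$ moves $X$ by
$$O(m/P)\cdot|E_i-E_i'|\Big/\sum_{i'\ne i}E_{i'} .$$
This has second moment $O(P^{-2})$, since $\mathbb E(\sum_{i'\ne i}E_{i'})^{-2}=1/((m-2)(m-3))$. The Efron–Stein inequality [17] bounds the variance by half the sum of the $P$ expected squared changes. The claim follows.

Let $\psi(c)=F(cX)$, which is concave and $O(1)$-Lipschitz in $c$. Let $\zeta=1-|X|/\rho$, with positive and negative parts $\zeta_\pm$. The vector $(1+\zeta)_+X$ has size at most $\rho$, so $F^*\ge\psi((1+\zeta)_+)$. Consequently
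$$F^*\ge\psi(1)+\frac{\zeta_+}\eta\big(\psi(1+\eta)-\psi(1)\big)+\frac{\zeta_-}\eta\big(\psi(1-\eta)-\psi(1)\big)-O(\zeta^2/\eta). \tag{8}$$
For $|\zeta|\le\eta$ this is concavity. For $|\zeta|>\eta$ it follows from the Lipschitz bound and $|\zeta|\le\zeta^2/\eta$.

Since $\mathbb E\zeta=0$, we have $\mathbb E\zeta^2=O(1/P)$ and $z:=\mathbb E\zeta_+=\mathbb E\zeta_-=O(P^{-1/2})$. By Cauchy–Schwarz, the covariance of $\zeta_\pm$ with each value of $\psi$ in (8) is $O(1/P)$. Taking expectations,
$$F^*\ge\mathbb E\psi(1)+\frac z\eta\,\mathbb E\big[\psi(1+\eta)+\psi(1-\eta)-2\psi(1)\big]-O\Big(\frac1{P\eta}\Big). \tag{9}$$
The bracket is nonpositive, and $z/\eta=O(n^{-0.8})\le\eta$. So we may replace $z/\eta$ by $\eta$. ∎

Apply Lemma 5 at the three scales in Lemma 6. Since $\lambda''$ is bounded, the weighted average of the three values of $\lambda$ is $\lambda(\rho)-O(\eta^3)$. We obtain
$$F^*\ \ge\ A\lambda(\rho)+\frac{\delta^2}2-O(n^{-2.1})+\sum_{(r,j)}w_{r,j}\,\sigma_j(r). \tag{10}$$
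The weights are those produced by the proof of Lemma 5. They depend only on $n$, the lengths and $y$. Their sum $w$ is positive and $O(1)$. The measures used by Algorithm 1 are
$$\omega_i=\frac1w\sum_{(r,j):\ jm\ge i}w_{r,j}\cdot\mathrm{Law}(X^r). \tag{11}$$

### 5.4 Theoretical Analysis

**Lemma 7.** Suppose $\mathsf{OPT}_t\ge1$ and the anchor is light. For some profile, the distributions computed by Algorithm 1 satisfy $\sum w_{r,j}\sigma_j(r)\ge-O(P\epsilon)$.

*Proof.* By Lemma 1, there is an optimal solution $O_1\cup\dots\cup O_p$ with $O_l\subseteq\mathcal P_l$ and $\sum|O_l|\le k$. Choose reals $o_l\ge|O_l|/k$ with sum $1$. Choose integers $n_l\ge\lfloor po_l\rfloor+1$ with sum $P=2p$. Round the prefix sums of the sequence $o_{l(i)}/n_{l(i)}$ down to multiples of $\epsilon$. The differences are lengths with $|\ell_i-o_{l(i)}/n_{l(i)}|\le\epsilon$ and $\ell_i\le3/P$. This is the profile we use.

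Fix a pair $(r,j)$ and let $R=R(X^r_{\le jm})$. By submodularity,
$$A\le g\Big(\bigcup_l O_l\Big)\le g(R)+\sum_{i=1}^P\frac{g(O_{l(i)}\mid R)}{n_{l(i)}} .$$
For $i>jm$, the $i$-th term is at most $(1+\delta)\ell_i+O(\epsilon)$ by (1). For $i\le jm$, replacing $R$ by its subset $R(X^r_{\le i})$ can only increase the term. Hence
$$A_j\le\Phi_j(r)+\sum_{i\le jm}\frac{\mathbb E\,g\big(O_{l(i)}\mid R(X^r_{\le i})\big)}{n_{l(i)}}+O(P\epsilon).$$
Average these inequalities with weights $w_{r,j}/w$. By (11), the sums over $i$ combine into $\sum_ih_i(O_{l(i)})/n_{l(i)}$. By Lemma 3 and $G_i\le3$, this is at most
$$\sum_i\ell_i\int G_i\,d\omega_i+O(P\epsilon)=\sum_{(r,j)}\frac{w_{r,j}}w\sum_{j'\le j}L_{j'}(r)+O(P\epsilon).$$
Rearranging and using $w=O(1)$ proves the lemma. ∎

**Theorem 2.** For all sufficiently large $n$, AC maintains a $(1/2+\delta^2/5)$-approximation for SIM.

*Proof.* We may assume $\mathsf{OPT}_t>0$. Take the copy with $\Gamma\le\mathsf{OPT}_t\le(1+\epsilon)\Gamma$, rescaled so that $\Gamma=1$. Since $\epsilon=o(\delta^2)$, it suffices to show that its solution has value at least $1/2+\gamma$, where $\gamma=\delta^2/4$.

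**Case 1: the anchor is heavy.** If the solution has fewer than $k$ items, each optimal item has marginal value below $(1/2-\gamma)/k$ with respect to it. Its value is then at least $1/2+\gamma$. If it has $k$ items, Lemma 2 shows that its value is at least
$$v+(1-y)\Big(\frac12-\gamma\Big)\ge\frac12-\gamma+v-\frac y2\ge\frac12-\gamma+\frac{\delta^2}{1+\delta}\ge\frac12+\gamma .$$

**Case 2: the anchor is light.** For the profile of Lemma 7, inequality (10) gives $F^*\ge A\lambda(\rho)+\delta^2/2-o(\delta^2)$. Let $x$ attain $F^*$. In $R(x)$, the stored batches are drawn independently, with probabilities summing to at most $\kappa\rho=(k-|H|)/b$.

Pipage rounding [3] shows the following for any monotone submodular function. If independent inclusion probabilities sum to at most an integer $c$, then some set of at most $c$ elements has at least the expected value. So some $\lceil\kappa\rho\rceil$ or fewer stored batches have $g$-value at least $F^*$. If $b=1$, they fit in the remaining budget. If $b>1$, we drop at most one batch and lose at most $3/\kappa\le6\epsilon$.

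The returned value is therefore at least $v+A\lambda(\rho)+\delta^2/2-o(\delta^2)$. Finally, $y\le2v$ gives
$$v+A\lambda(\rho)=1-\frac{1-v}{2-y}\ge\frac12 .\qquad∎$$

**Theorem 3.** There are absolute constants $\beta_0,C>0$ such that, for every $\beta\in(0,\beta_0]$ and all $k$ and $N$, AC deterministically maintains a $(1/2+\beta)$-approximation for SIM at cost
$$2^{\mathrm{poly}(1/\beta)}\cdot d\log(2\Delta)\cdot N^{C\beta^{3/2}} .$$

*Proof.* Take $n=\lfloor(50000\beta)^{-1/2}\rfloor$. Then $\delta^2/5\ge\beta$ and $1/p=O(\beta^{3/2})$. Theorem 2 gives the ratio.

There are $O(\epsilon^{-1}\log(2\Delta))$ copies, each with $2^{\mathrm{poly}(n)}$ profiles. By Lemma 3, a profile stores $O(P\epsilon^{-4})$ batches. By enumerating their subsets, we can evaluate $h_i$ or answer the query with $2^{\mathrm{poly}(n)}$ evaluations of $f$. So processing a pool of size $z$ takes $2^{\mathrm{poly}(n)}(z+1)$ evaluations per copy.

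By Lemma 1, new pools contribute $O(pMd)$ items per action. By Lemmas 1 and 2, anchor changes contribute a further $O(d\epsilon^{-2})$ items per action. Since $M\le2N^{1/p}$, the bound follows. ∎

## 6 A Matching Lower Bound

We now show that the exponent in Theorem 3 has the right order. The auxiliary symbols of Section 5 are not used here. Fix $\beta\in(0,0.07]$ and set
$$\nu=\sqrt{\beta/7},\qquad \rho=1-\nu,\qquad p=\lceil\nu^{-3}\rceil,\qquad r=3p+3 .$$
Fix any $k\ge k_0:=2p(r+1)/\nu^2$. Let $k'=k-p(r+1)$ and $K=2k/\nu^2$. Then $k\le(1+\nu^2)k'$. Asymptotic notation in the proofs refers to $N\to\infty$ with $\beta$ and $k$ fixed.

### 6.1 The Hard Instances

**Level weights.** Let $B$ and $Y$ be independent exponential variables with rates $\nu$ and $1$. Let $\theta_i=\frac2\nu\ln\frac p{p-i}$ for $0\le i\le p$, so that $\theta_0=0$ and $\theta_p=\infty$. Let $T$ be the index with $B+Y\in[\theta_{T-1},\theta_T)$. Put
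$$R_i=(\theta_i-B)_+,\qquad q_i=1-e^{-(R_i-R_{i-1})} .$$
Then $T\ge i$ exactly when $Y\ge R_{i-1}$. Moreover $\Pr[T=i\mid T\ge i,B]=q_i$, and $q_p=1$. Define
$$a_j=\mathbb E\big[q_je^{-R_{j-1}}\big]=\Pr[T=j],\qquad b_j=\mathbb E\big[q_je^{-(1+\rho)R_{j-1}}\big],\qquad \bar b=\sum_jb_j\le1 .$$

**Lemma 8.** We have $0<a_j\le2b_j$ for all $j$, and $\bar b\le\frac1{1+\rho}+8\nu^2$.

*Proof.* Each interval $[\theta_{j-1},\theta_j)$ has positive probability, so $a_j>0$. Given $B+Y=z$, the density of $Y$ on $[0,z]$ is proportional to $e^{-\rho y}$. Hence
$$\mathbb E[e^{-\rho Y}\mid B+Y=z]=(1+e^{-\rho z})/2\ge1/2 .$$
It follows that
$$b_j=\mathbb E\big[\mathbf 1_{T=j}\,e^{-\rho R_{j-1}}\big]\ge\mathbb E\big[\mathbf 1_{T=j}\,e^{-\rho Y}\big]\ge a_j/2 .$$

Next, $e^{-\rho R_{T-1}}-e^{-\rho Y}\le Y-R_{T-1}\le B+Y-\theta_{T-1}$. For $z\in[\theta_{i-1},\theta_i)$,
$$\frac1p\ge e^{-\nu\theta_{i-1}/2}-e^{-\nu z/2}\ge\frac\nu2(z-\theta_{i-1})e^{-\nu z/2}.$$
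The density of $B+Y$ is at most $2\nu e^{-\nu z}$, and $\mathbb Ee^{-\rho Y}=1/(1+\rho)$. Therefore
$$\bar b-\frac1{1+\rho}\le\int_0^\infty\frac{2e^{\nu z/2}}{\nu p}\,2\nu e^{-\nu z}\,dz=\frac8{\nu p}\le8\nu^2 .\qquad∎$$

Let $k_j=k'b_j/\bar b$, so that $\sum_jk_j=k'$.

**Users.** Let $Z=\lfloor(N/(2p))^{1/(3p+1)}\rfloor$ and $M=Z^3$. Take a complete $M$-ary tree with levels $1,\dots,p$. Each level-$j$ node holds $M^{p-j+1}$ *classes*, and each class has $Z$ *authors*. There are $pM^pZ\le N/2$ authors in total. Each author $u$ has two private *followers*, $u^-$ and $u^+$.

**The stream.** Number the leaves $1,\dots,L$ from left to right. First, every author makes one post. Two parts follow, each consisting of slots $1,\dots,L+1$. Suppose that the node of author $u$ spans the leaves $\ell_1,\dots,\ell_2$. Then $u^-$ replies to $u$ in slot $\ell_2+1$ of the first part, and $u^+$ replies to $u$ in slot $\ell_1$ of the second part.

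Pad with posts of a dummy user so that corresponding slots have equal length and each part has length $N$. This is possible because there are at most $N$ replies in all. The stream has at most $3N$ actions, and $d\le2$.

Let $t_\ell$ be the end of slot $\ell$ of the second part. The window at time $t_\ell$ consists of the slots after $\ell$ in the first part and the slots up to $\ell$ in the second part. So the authors on the path to leaf $\ell$ influence both of their followers. Every other user influences at most one follower.

**The influence function.** We make two kinds of independent secret choices.

- Each internal node has a uniformly random injection $\pi$ from its children to its classes.
- Each level-$j$ class has a uniformly random set of $r+\lceil k_j\rceil$ *special* authors.

The *gates* of a node, and of each class it holds, are the classes $\pi(w)$ for the non-root nodes $w$ on the path from the root to that node. Consider the following experiment. Draw $B$, and then *mark* each level-$j$ class independently with probability $q_j$. A class is *active* if it is marked and none of its gates is marked.

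The function $f$ ignores all users except followers. Let $S$ be a set of followers and $C$ a level-$j$ class. Suppose $S$ has $c$ followers of special authors of $C$, and $c'$ followers of the other authors of $C$. We say that $S$ *meets* $C$ if $c+c'>0$. Put
$$g_C(S)=e^{-c'/(2k_j)}\cdot\begin{cases}e^{-c/(2k_j)},&c\le2r,\\[2pt] e^{-r/k_j}\Big(1-\dfrac{c-2r}{2k_j}\Big)_+,&c>2r.\end{cases}$$
With the expectation taken over the experiment only, define
$$Q(S)=\mathbb E\prod_{C\text{ active}}g_C(S),\qquad f(S)=\min\{1,\ 1-Q(S)+|S|/K\}.$$

Each factor of $g_C$ is a nonnegative, nonincreasing, convex function of a count. Such set functions are supermodular. Nonnegative nonincreasing supermodular functions are closed under products and averages. Hence $f$ is monotone and submodular, with $f(\emptyset)=0$. Its nonzero values lie in $[1/K,1]$, so $\Delta=K$ after rescaling.

Define $Q_0$ and $f_0$ in the same way, with $g_C(S)$ replaced by $e^{-(c+c')/(2k_j)}$. The function $f_0$ does not depend on which authors are special. We have $f(S)=f_0(S)$ if $|S|\ge K$, and also if $S$ involves at most $r$ special authors.

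### 6.2 Theoretical Analysis

**Lemma 9.** At time $t_\ell$ the optimum is $1$. Let $S$ be the set of followers influenced at that time by some $k$ or fewer users. If $S$ meets no gate of leaf $\ell$, then $f_0(S)\le1/2+6\nu^2$.

*Proof.* Take the special authors of the $p-1$ gates of $\ell$ and of one class held by $\ell$. There are at most $k'+p(r+1)=k$ of them, and each influences both followers. So $g_C=0$ for all $p$ of these classes. Since $q_p=1$, one of them is marked, and the first marked one is active. Thus $Q=0$ and the value is $1$.

For the second claim, couple the experiment with $Y$ so that $T$ is the level of the first marked gate of $\ell$, with $T=p$ if there is none. Given $B$, the marks of the classes that are not gates of $\ell$ remain independent of each other and of $Y$.

Let $\xi$ be the sum of $1/(2k_j)$ over the followers in $S$ whose class is active, where $j$ is the level of the class. Convexity gives $e^{-\xi}\ge e^{-\rho Y}(1+\rho Y-\xi)$. Hence
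$$Q_0(S)=\mathbb Ee^{-\xi}\ge\frac{1+2\rho}{(1+\rho)^2}-\mathbb E\big[e^{-\rho Y}\xi\big]. \tag{12}$$

Let $C$ be a level-$j$ class that is not a gate of $\ell$. It shares exactly its first $i-1$ gates with $\ell$, for some $i\le j$. Then
$$\Pr[C\text{ active}\mid B,Y]=\mathbf 1_{Y\ge R_{i-1}}\,q_j\,e^{-(R_{j-1}-R_{i-1})},$$
and so
$$\mathbb E\big[e^{-\rho Y}\mathbf 1_{C\text{ active}}\big]=\frac1{1+\rho}\,\mathbb E\big[q_je^{-R_{j-1}-\rho R_{i-1}}\big].$$
If $C$ is held on the path to $\ell$, then $i=j$ and this equals $b_j/(1+\rho)$. In every case it is at most $a_j/(1+\rho)\le2b_j/(1+\rho)$.

A user contributes either two followers from a class on the path, or at most one follower. In both cases the user adds at most $b_j/((1+\rho)k_j)=\bar b/((1+\rho)k')$ to $\mathbb E[e^{-\rho Y}\xi]$. By Lemma 8, $\bar bk/k'\le\frac1{1+\rho}+9\nu^2$. Now (12) and $\rho\ge0.9$ give
$$Q_0(S)\ge\frac{2\rho}{(1+\rho)^2}-\frac{9\nu^2}{1+\rho}=\frac12-\frac{\nu^2}{2(1+\rho)^2}-\frac{9\nu^2}{1+\rho}\ge\frac12-5\nu^2 .$$
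Finally, $|S|/K\le\nu^2$. ∎

**Theorem 4.** There is an absolute constant $c_0>0$ with the following property. Fix $\beta\in(0,0.07]$ and $k\ge k_0$, and let $N$ be sufficiently large. Suppose a randomized algorithm for SIM achieves ratio $1/2+\beta$ at each fixed time on every input, either in expectation or with probability at least $2/3$. Then its expected cost is at least $N^{c_0\beta^{3/2}}$ on some input with $d\le2$. This holds even if the action stream is known in advance.

*Proof.* For large $N$ we have $\sqrt Z\ge N^{1/(7p)}$, and $1/p$ is at least an absolute constant times $\beta^{3/2}$. So it suffices to rule out expected cost at most $\sqrt Z$.

Assume this cost. Stop the algorithm if it tries to exceed $3NZ$ evaluations, and let it output $\emptyset$ from then on. By Markov's inequality, this changes its behavior with probability $o(1)$. Fix its random bits and run the stopped algorithm with $f_0$ in place of $f$.

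*Special authors are not found.* Consider the queries with fewer than $K$ followers, and the follower sets influenced by the outputs at the times $t_\ell$. There are $O(NZ)=O(Z^{3p+2})$ such sets, and they are independent of the choice of special authors. Each involves more than $r$ special authors with probability at most $(Kk/Z)^{r+1}=O(Z^{-3p-4})$. So with probability $1-o(1)$, the runs with $f$ and $f_0$ coincide, and these outputs have the same value under both functions.

*Most gates are not found.* We simulate the run with $f_0$ using *tests* of the form "is $\pi(w)=C$?". A query with at least $K$ followers has answer $1$ and needs no test.

For a smaller query $S$, test every non-root node $w$ whose subtree holds a class met by $S$. Test it against every class of its parent that $S$ meets. The answers show which classes met by $S$ are gates of other such classes. Since $\pi$ is injective and the marking probabilities depend only on the level, this determines $f_0(S)$.

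At time $t_\ell$, also test each non-root node on the path to $\ell$ against the classes of its parent met by the output's follower set. In total, each level receives $O(NZ)=O(M^pZ^2)$ tests.

Let $w$ be a node of level $j+1$, and let $h=M^{p-j+1}\ge M^2$. Given all other values of $\pi$, the class $\pi(w)$ is uniform among at least $h/2$ classes. Until a test on $w$ succeeds, the simulation does not depend on $\pi(w)$. So the probability that one of the first $h/\sqrt Z$ tests on $w$ succeeds is at most $2/\sqrt Z$. The fraction of the $M^j$ nodes of this level that receive more than $h/\sqrt Z$ tests is
$$O\Big(\frac{M^pZ^2\sqrt Z}{M^jh}\Big)=O(Z^{-1/2}).$$

Hence, for a uniformly random leaf $\ell$, with probability $1-o(1)$ no test succeeds on any node of its path. In that event the output at $t_\ell$ meets no gate of $\ell$. By Lemma 9 and the first part of the proof, the original algorithm has ratio at most $1/2+6\nu^2=1/2+6\beta/7$ at time $t_\ell$, with probability $1-o(1)$. By averaging, this holds for some fixed secret choices and some fixed leaf. This contradicts both forms of the guarantee. ∎

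## 7 Conclusion

We raised the approximation ratio for SIM from $1/4-\beta$ in [18], and $1/2-\beta$ in later work, to $1/2+\beta$ at cost $N^{O(\beta^{3/2})}$. We also proved that cost $N^{\Omega(\beta^{3/2})}$ is necessary. Equivalently, for small $\gamma>0$, the best ratio achievable for all $k$ with $N^\gamma$ evaluations per action is $1/2+\Theta(\gamma^{2/3})$. By Theorems 1 and 4, the threshold at polylogarithmic cost is exactly $1/2$.

These results concern the number of evaluations. The constant $\beta_0$ is small and the factor $2^{\mathrm{poly}(1/\beta)}$ is large, so we make no claim about practical speed. The upper bounds apply to the cardinality function, while the lower bound uses a general function given by an oracle. Whether the explicit cardinality function admits a constant ratio above $1/2$ in $N^{o(1)}$ time per action remains open.
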